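# ONE-STEP OPTIMALITY FROM A TELESCOPING PRODUCT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem states that, in a Gaussian mixture model of diffusion-based anomaly detection, one Euler denoising step attains a strictly larger AUROC than any multi-step reconstruction. We give a short, self-contained proof under the same hypothesis. After a standard rescaling, every Euler step is a weighted average, and a single telescoping product bounds the anomaly leakage from both sides. The AUROC comparison then reduces to moving an interval under the standard normal density. The proof covers every dimension, time grid and starting noise level. We also determine exactly when the hypothesis holds, and remove it for well-separated mixtures.

## 1 INTRODUCTION

Diffusion-based anomaly detection (AD) adds noise to a test sample, denoises it with a model of normal data, and scores the reconstruction error. Anonymous (2026) observe that one denoising step often detects anomalies best, and call this *one-step optimality*. Their main result, Theorem 4.7, establishes it in a Gaussian mixture model. Their explanation is that further steps increase the *leakage*, the fraction of the anomaly that survives reconstruction.

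Their argument computes the mixture velocity field, unrolls the Euler scheme with step-dependent weights, and identifies the scores as central and noncentral chi-square variables. It then compares AUROC through the noncentrality, the noncentrality through the leakage, and the leakage across grids. *How much of this calculation does the theorem need?*

We keep their idea of comparing leakage, but work in coordinates where the comparison can be made one factor at a time. If $r_0>\dots>r_K=0$ are the noise-to-signal ratios of the grid and $\lambda$ is the component variance, the leakage is the middle term of

$$
\frac{\lambda}{\lambda+r_0^2}=\prod_{k=0}^{K-1}\frac{\lambda+r_{k+1}^2}{\lambda+r_k^2}\;\le\;\prod_{k=0}^{K-1}\frac{\lambda+r_kr_{k+1}}{\lambda+r_k^2}\;<\;1, \tag{1}
$$

and the left side is the leakage of one step. Our contributions are:

- We prove the full theorem from (1) and the formula for a Gaussian conditional mean. The proof needs no explicit velocity coefficients, no separate verification of the unrolling weights, and no facts about noncentral chi-square laws.
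- We include the pure-noise start, where the original formulas are undefined, and obtain dominance of the whole ROC curve.
- We show that the original hypothesis holds exactly only when all component means coincide, and that our proof extends to well-separated means without it.

## 2 PRELIMINARIES AND PROBLEM SETUP

### 2.1 Problem Statement

**Data model.** The setting is that of Anonymous (2026). Fix means $\mu_1,\dots,\mu_M\in\mathbb R^d$, weights $w_j>0$ summing to one, a variance $\lambda>0$, and a vector $a\ne0$. Draw independently a label $j^\star\sim w$, a vector $z\sim\mathcal N(0,\lambda I)$, and noise $\epsilon\sim\mathcal N(0,I)$. The normal and anomalous samples are

$$x^N=\mu_{j^\star}+z,\qquad x^A=x^N+a.$$

### 2.2 Reconstruction and Scoring

**Optimal velocity.** For $t\in(0,1]$, condition on $(1-t)x^N+t\epsilon=u$. Let $D(u,t)$ be the conditional mean of $x^N$. The conditional probability of $j^\star=j$ is

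$$\gamma_j(u,t)\propto w_j\exp\left(-\frac{\|u-(1-t)\mu_j\|^2}{2((1-t)^2\lambda+t^2)}\right).$$

The optimal velocity is the conditional mean of $\epsilon-x^N=(u-x^N)/t$, namely

$$v^\star(u,t)=\frac{u-D(u,t)}{t}. \tag{2}$$

**Anomaly score.** Given an input $x$ and a grid $\Pi_K=(\tau=t_0>\dots>t_K=0)$ with $\tau\le1$, set

$$x_{t_0}=(1-\tau)x+\tau\epsilon,\qquad x_{t_{k+1}}=x_{t_k}-(t_k-t_{k+1})\,v^\star(x_{t_k},t_k),\qquad \hat x=x_{t_K}. \tag{3}$$

Write $S^N$ and $S^A$ for the score $\|x-\hat x\|^2$ at $x=x^N$ and $x=x^A$. Then

$$\mathrm{AUROC}_{\Pi_K}=\Pr(S^A>\tilde S^N),$$

where $\tilde S^N$ is an independent copy of $S^N$. Ties will have probability zero under the following hypothesis, which is Assumption 4.4 of the original paper.

**Assumption 2.1 (Prototype fidelity).** Let $m_k=\sum_j\gamma_j(x_{t_k},t_k)\mu_j$. For both inputs $x^N$ and $x^A$, almost surely,

$$\bar m:=\sum_{k=0}^{K-1}\beta_km_k=\mu_{j^\star}.$$

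**Remarks.** The $\beta_k$ are positive and sum to one. We take them to be the relative weights with which the $m_k$ enter $\hat x$, as written out in (5). Every other choice of positive weights gives an equivalent assumption (Proposition 3.4), so this choice loses no generality.

## 3 PROVING ONE-STEP OPTIMALITY

We first bound the leakage (§3.1) and then deduce the theorem (§3.2). In §3.3 we examine its hypothesis.

### 3.1 One-Step Optimality for Leakage

For $\tau<1$, use the rescaling familiar from DDIM (Song et al., 2021):

$$r_k=\frac{t_k}{1-t_k},\qquad y_k=\frac{x_{t_k}}{1-t_k}.$$

Then $r_0>\dots>r_K=0$, and the trajectory runs from $y_0=x+r_0\epsilon$ to $y_K=\hat x$.

**Lemma 3.1 (Euler steps are averages).** *For every input,*

$$y_{k+1}=q_ky_k+(1-q_k)m_k,\qquad q_k=\frac{\lambda+r_kr_{k+1}}{\lambda+r_k^2}\in(0,1). \tag{4}$$

*The leakage $\ell=\prod_kq_k$ satisfies $\lambda/(\lambda+r_0^2)\le\ell<1$, with equality on the left if and only if $K=1$.*

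*Proof.* Put $D_k=D(x_{t_k},t_k)$. By (2), the Euler step can be written

$$x_{t_{k+1}}-(1-t_{k+1})D_k=\frac{t_{k+1}}{t_k}\big(x_{t_k}-(1-t_k)D_k\big).$$

Dividing by $1-t_{k+1}$ gives

$$y_{k+1}=D_k+\frac{r_{k+1}}{r_k}(y_k-D_k).$$

Given $j^\star=j$ and $x^N+r_k\epsilon=y$, the Gaussian conditional mean of $x^N$ is $(\lambda y+r_k^2\mu_j)/(\lambda+r_k^2)$. Averaging over $j$ yields $D_k=(\lambda y_k+r_k^2m_k)/(\lambda+r_k^2)$, and substitution gives the recursion (4).

Since $r_{k+1}^2\le r_kr_{k+1}<r_k^2$, each $q_k$ lies in $(0,1)$ and (1) holds factor by factor. Equality on the left of (1) means that $r_{k+1}=0$ for every $k$, that is, $K=1$. □

A composition of weighted averages is a weighted average, so iterating (4) gives

$$\hat x=\ell\,y_0+(1-\ell)\,\bar m,\qquad \beta_k=\frac{(1-q_k)\prod_{i>k}q_i}{1-\ell}. \tag{5}$$

### 3.2 One-Step Optimality for AUROC

The remaining ingredient is a classical fact, which we prove to keep the argument self-contained.

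**Lemma 3.2 (Larger shifts are easier to detect).** *For independent $G,G'\sim\mathcal N(0,I_d)$, the function $F(\delta)=\Pr(\|G+\delta e_1\|>\|G'\|)$ is strictly increasing for $\delta>0$.*

*Proof.* The event is $(G_1+\delta)^2>W$, where $W=\|G'\|^2-\sum_{i\ge2}G_i^2$ is independent of $G_1$. Condition on $W$. If $W\le0$, the event has probability one for every $\delta$. If $W=c^2$ with $c>0$, it has probability $1-\int_{-c-\delta}^{c-\delta}\varphi$, where $\varphi$ is the standard normal density. The derivative in $\delta$ is $\varphi(c-\delta)-\varphi(c+\delta)>0$. Since $\Pr(W>0)>0$, averaging over $W$ proves the claim. □

**Theorem 3.3 (One-step optimality; Anonymous, 2026, Theorem 4.7).** *Let $\tau\in(0,1]$, let $\Pi_1=(\tau,0)$, and let $\Pi_K$ be any grid from $\tau$ to $0$ with $K>1$. If Assumption 2.1 holds for these grids, then*

$$\mathrm{AUROC}_{\Pi_1}>\mathrm{AUROC}_{\Pi_K}.$$

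*Proof.* Let $\tau<1$. The additional case $\tau=1$ is in §A.1. Substituting $y_0=x+r_0\epsilon$ into (5) gives

$$x-\hat x=(1-\ell)(x-\bar m-\rho\,\epsilon),\qquad \rho=\frac{r_0\ell}{1-\ell}>0. \tag{6}$$

By Assumption 2.1, the vector $x-\bar m-\rho\epsilon$ equals $z-\rho\epsilon$ for the normal input and $z-\rho\epsilon+a$ for the anomalous one. Here $z-\rho\epsilon\sim\mathcal N(0,(\lambda+\rho^2)I)$. A common rescaling and rotation of the residuals preserves the order of the scores, so

$$\mathrm{AUROC}=F(\delta),\qquad \delta=\frac{\|a\|}{\sqrt{\lambda+\rho^2}}. \tag{7}$$

By Lemma 3.1, $\rho$ is strictly smaller for $\Pi_1$ than for $\Pi_K$. Lemma 3.2 completes the proof. □

**Remarks.** By (6), extra steps only rescale the residual and increase the amount of injected noise left in it.

The proof of Lemma 3.2 also works with a positive constant in place of $\|G'\|$. Hence one step has a strictly larger true positive rate at every false positive rate in $(0,1)$.

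If the two scores are instead compared on the same draw of $(z,\epsilon)$, the conclusion is unchanged, because $\Pr(S^A>S^N)=\Pr(G_1>-\delta/2)$.

### 3.3 Scope of Prototype Fidelity

**Proposition 3.4 (Exact fidelity).** *For any grid and any positive weights $\beta_k$ summing to one, Assumption 2.1 holds if and only if $\mu_1=\dots=\mu_M$.*

**Remarks.** See §A.2 for the proof. For distinct means, fidelity can therefore only be approximate. Identities (4)–(6) hold for every mixture, so they also apply to that case.

**Corollary 3.5 (Separated mixtures).** *Fix $d$, $M\ge2$, $w$, $\lambda$, $a\ne0$, and a grid $\Pi_K$ with $K>1$ and $\tau<1$. If $\min_{i\ne j}\|\mu_i-\mu_j\|$ is sufficiently large, then $\mathrm{AUROC}_{\Pi_1}>\mathrm{AUROC}_{\Pi_K}$, with no fidelity assumption.*

**Remarks.** See §A.3 for the proof. The separation required may depend on all the fixed quantities, including the grid.

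## 4 RELATED WORK

**One-step detection and leakage.** The theorem, its model, and the strategy of comparing leakage are due to Anonymous (2026). Our $\ell$ is their $\ell_{\Pi_K}$, and (7) is the counterpart of their Lemma 4.6, whose noncentrality is $\delta^2$. Theirs is the only earlier proof we know. Its appendices were unavailable to us, so the comparison in §1 refers to the argument laid out in their main text.

L. Zhang (2026) derives an averaging recursion for the anomaly amplitude in the same coordinates, for an arbitrary denoiser, and unrolls it into a product. This is a close precedent for (4). That work uses the product with measured retention factors to predict leakage. Perrone Ribeiro et al. (2026) build a detector on the one-step posterior mean and report no appreciable gain from further steps.

**Gaussian samplers and Gaussian shifts.** The rescaled coordinates come from Song et al. (2021) and Karras et al. (2022). The equivalence between DDIM and the Euler scheme of flow matching is explained by Gao et al. (2024). The Gaussian step factor $q_k$ is also known. It appears, normalized by the exact flow, in S. Zhang (2026, Appendix E.1), and Li & Wang (2026) express the resulting shrinkage as a product of cosines. Our simplification lies in applying the termwise bound (1) to this factor and reading the mixture recursion as an average. Lemma 3.2 is a strict form of a special case of the inequality of Anderson (1955), and conditioning on all but one coordinate is a standard way to prove it.

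## 5 CONCLUSION

In noise-to-signal coordinates, one-step optimality rests on the inequality $r_{k+1}^2\le r_kr_{k+1}<r_k^2$. Its left half shows that one step leaks least, and its right half keeps the leakage below one. Together they show that one step leaves the least noise in the normalized residual, and so gives the best ROC curve.

## A PROOFS OF THE ADDITIONAL RESULTS

### A.1 The Pure-Noise Start

At $\tau=1$ we have $x_{t_0}=\epsilon$ and $D(\cdot,1)=m_0=\sum_jw_j\mu_j$. The first step therefore gives $y_1=m_0+r_1\epsilon$. The later steps obey (4), so

$$x-\hat x=x-\bar m-\rho\epsilon,\qquad \rho=r_1\prod_{k=1}^{K-1}q_k,$$

where $\bar m$ is again an average of the $m_k$ with positive weights. Thus (7) holds, with $\rho=0$ for $K=1$ and $\rho>0$ for $K>1$. Lemma 3.2 gives the claim. □

### A.2 Proof of Proposition 3.4

Equal means clearly suffice. Conversely, choose $j$ maximizing $\|\mu_j\|$. The event $j^\star=j$ has positive probability, so fidelity holds at some outcome in it. At that outcome $\mu_j=\sum_ip_i\mu_i$, where the numbers $p_i=\sum_k\beta_k\gamma_i(x_{t_k},t_k)$ are positive and sum to one. Therefore

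$$\sum_ip_i\|\mu_i-\mu_j\|^2=\sum_ip_i\|\mu_i\|^2-\|\mu_j\|^2\le0,$$

and every $\mu_i$ equals $\mu_j$. □

### A.3 Proof of Corollary 3.5

Take any sequence of configurations of means whose minimum separation tends to infinity. Fix $(j^\star,z,\epsilon)$, either input and either grid, and put $\Delta_j=\|\mu_j-\mu_{j^\star}\|$. The bound $\gamma_j\le\gamma_j/\gamma_{j^\star}$ gives

$$\|m_k-\mu_{j^\star}\|\le\sum_{j\ne j^\star}\frac{w_j}{w_{j^\star}}\,\Delta_j\exp\left(\frac{2\Delta_j\|y_k-\mu_{j^\star}\|-\Delta_j^2}{2(\lambda+r_k^2)}\right).$$

If $y_k-\mu_{j^\star}$ stays bounded along the sequence, then $m_k-\mu_{j^\star}\to0$, and (4) shows that $y_{k+1}-\mu_{j^\star}$ stays bounded too. Since $y_0-\mu_{j^\star}$ does not depend on the means, induction gives $\bar m-\mu_{j^\star}\to0$.

By (6), the scores converge pointwise to the scores in the proof of Theorem 3.3, for which ties have probability zero. By bounded convergence, each AUROC tends to its value in (7), and the limit for $\Pi_1$ is strictly larger than the limit for $\Pi_K$. Since the sequence was arbitrary, the strict inequality holds for all sufficiently large separations. □
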